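# Convex Hulls Are Unpredictable Even with Queries or Gaussian Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long and Warmuth proved that convex polytopes given by vertex lists are prediction complete for P. Their theorem concerns passive learners and a distribution chosen by an adversary. We remove each of these restrictions in turn. First, the problem remains prediction complete when membership queries are allowed, so it is hard with queries if any one-way function exists. This separates vertex lists from facet lists, which are known to be learnable with queries. Second, if there are one-way functions with quasi-polynomial security, then for every $\eta>0$ no polynomial time algorithm predicts polytopes with $2d$ vertices in $\mathbf R^d$ with advantage $d^{-1/2+\eta}$ under the standard Gaussian distribution. The exponent $1/2$ is optimal, since advantage $\Omega(d^{-1/2})$ is achievable for all convex sets. Finally, the two results cannot be combined: queries and Gaussian examples together make the class predictable.

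## 1. Introduction

Suppose that random points of $\mathbf R^d$ are labeled according to whether they lie in the convex hull of a hidden finite set, and that we must guess the label of a new point. We may spend time polynomial in the length of the hidden list and in the reciprocal of the permitted error. Polynomially many examples contain enough information, because the VC dimension of the class is polynomial [Kup20, KK26]. The difficulty is computational.

The main theorem of Long and Warmuth [LW94] says that this problem, $B_{\rm CHULL}$, is prediction complete for P in the sense of [PW90]. It is therefore intractable if one-way functions exist. Their reduction labels only a special set of points, which encode the inputs of a circuit. It does not apply to a learner that asks about points of its own choosing, or to one that needs to succeed only under a natural distribution.

Much of the later work concerns polytopes given by their facets. Under specific hardness assumptions, intersections of few halfspaces are unpredictable [KS09, DV21, Tie24]. On a finite domain an intersection of at most $d$ halfspaces can be replaced by a simplex, so these results bear on vertex lists too. However, they also use specially chosen distributions, and they cannot survive membership queries, since Kwek and Pitt [KP98] learn facet-listed polytopes with queries in polynomial time.

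For the Gaussian distribution, De and Servedio [DS21] predict every convex set in polynomial time with success probability $1/2+\Omega(d^{-1/2})$. The lower bounds in [KOS08, DS21] are information-theoretic. They rely on sets whose descriptions are longer than the sample, so they do not apply when resources may grow with the length of the target. We know of no earlier hardness result for predicting vertex-listed polytopes either with queries or from labeled Gaussian examples.

In Section 3 we prove that **$B_{\rm CHULL}$ is prediction complete for P even with membership queries** (Theorem 4). When no queries are asked, our reduction gives the theorem of [LW94]. Long and Warmuth suggested that facet lists might be the easier encoding. In the query model, Theorem 4 and [KP98] confirm this, assuming only that one-way functions exist.

In Section 4 we prove that **under the standard Gaussian distribution, no polynomial time algorithm achieves success probability $1/2+d^{-1/2+\eta}$ on all polytopes with at most $2d$ vertices**, for any fixed $\eta>0$ (Theorem 9). Thus the exponent achieved in [DS21] for arbitrary convex sets cannot be improved even for polytopes with linearly many vertices. More generally, $d+d^\alpha$ vertices rule out advantage $d^{-\alpha/2+\eta}$. This result needs a somewhat stronger assumption than the first: some one-way function on $\kappa$ bits must resist circuits of size $\kappa^{O(\log\kappa)}$.

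In Section 5 we show that a learner with both queries and Gaussian examples succeeds. Section 6 lists open problems.

Our constructions draw on several earlier ideas.

- Simulating gates by linear inequalities is the starting point of [PW90, LW94].
- Hiding a computation as a small perturbation of a fixed object follows Hrubeš [Hru20].
- Goyal and Rademacher [GR09] store one bit in each orthant of a convex body, although their bodies have exponentially many vertices.
- Lemma 6 adapts the low-degree extension method from interactive proofs [LFKN92, FL93, GKR15].
- The plan of Section 4 is to embed a pseudorandom function and then amplify its effect with a noise-sensitive combiner. Dachman-Soled et al. [DLM+09], building on O'Donnell [OD04], used this plan for monotone Boolean functions. Here both steps must preserve convexity and keep the vertex list short.

## 2. Preliminary Definitions

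Rationals are written as pairs of binary integers. We write $[N]=\{1,\dots,N\}$ and $r_+=\max(r,0)$, and $\log$ has base two. Boolean circuits have AND, OR and NOT gates of fan-in at most two. Their size counts all nodes, including inputs.

A *prediction problem* assigns a set of instances, called a concept, to each of its representations. The class $\mathscr B_P$ consists of the problems in which membership of a given instance in a given concept is decidable in polynomial time. In $B_{\rm CHULL}$, a list of points of $\mathbf Q^d$ represents its convex hull. For fixed $0<\alpha\le1$, let $B^\alpha_{\rm CHULL}$ be the restriction to full-dimensional hulls of at most $d+d^\alpha$ points. Linear programming places these problems in $\mathscr B_P$.

A prediction algorithm, which may be randomized, receives $\varepsilon>0$ and bounds on the lengths of the target representation and of the instances. It draws labeled examples from an unknown distribution and then guesses the label of a fresh test instance from that distribution. A problem is *predictable* if some algorithm errs with probability at most $\varepsilon$, for every target and distribution, in time polynomial in the two bounds and $1/\varepsilon$. It is *predictable with membership queries* [AK95] if this can be done by an algorithm that may also ask for the labels of arbitrary instances before seeing the test instance.

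A *Gaussian predictor* receives $d$ and a bound on the length of the target, and runs in time polynomial in these. Its examples and test point are standard Gaussian vectors in $\mathbf R^d$, whose binary digits it reads at unit cost. It asks no queries. Its *advantage* on a target is its probability of guessing correctly, minus $1/2$.

If one-way functions exist, then so do pseudorandom functions [GGM86, HILL99]. These are polynomial time computable families $F_K:\{0,1\}^\kappa\to\{0,1\}$, with $K\in\{0,1\}^\kappa$, such that for random $K$ no efficient oracle algorithm distinguishes $F_K$ from a random function with non-negligible advantage. Call either primitive *quasi-polynomially secure* if, for every constant $c$ and all large $\kappa$, circuits of size $\kappa^{c\log\kappa}$ have inversion probability, or distinguishing advantage, at most $\kappa^{-c\log\kappa}$. The reductions of [GGM86, HILL99] change input length, adversary size and success probability only polynomially. They therefore preserve this notion of security.

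A *convex circuit* has inputs $x\in\mathbf R^n$ and gates
$$z_g=\max_{r\in I_g} f_r(x,z_1,\dots,z_{g-1}),\qquad g=1,\dots,h.$$
The nonempty sets $I_g$ partition $[L]$, and each $f_r$ is a rational affine function whose coefficients on the gates are nonnegative. The circuit has *size* $L$ and computes $z_h$. These circuits are a form of input convex network [AXK17], whose relation to linear programs is well known (see also [HL24]).

## 3. Convex Polytopes Are Hard with Queries

A query at a fractional point can expose the wiring of a circuit simulated by linear inequalities. We prevent this in two steps. First, we construct a convex function whose value at *every* real point is determined by one output of the Boolean circuit. A sublevel set of this function is a section of a polytope with few vertices. Second, we tilt the rest of that polytope in a secret direction, so that queries outside the section miss it.

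We begin with the passage from convex circuits to polytopes. Part (b) will be used in Section 4.

**Lemma 1.** *Given a convex circuit of size $L$ computing $G:\mathbf R^n\to\mathbf R$ and a binary integer $B\ge1$, put $d=n+L+1$. In polynomial time one can compute at most $d+L+1$ rational points whose convex hull $P\subseteq\mathbf R^n\times\mathbf R^{L+1}$ is full-dimensional and satisfies the following.*

*(a) If $(x,0)\in P$, then $G(x)\le0$. The converse holds when $\|x\|_\infty\le B$.*

*(b) If $\|(x,y)\|_\infty\le B$ and $|G(x)|>1/B$, then $(x,y)\in P$ if and only if $G(x)\le0$.*

*Proof.* Define an affine map $\Phi$ into $\mathbf R^{L+1}$ by $\Phi_0(x,z)=z_h$ and $\Phi_r(x,z)=f_r(x,z)-z_g$ for $r\in I_g$. For $e=(e_0,\dots,e_L)$, let $z(x,e)$ be the gate values obtained when each $f_r$ is replaced by $f_r-e_r$.

The vector $z(x,e)$ satisfies $\Phi_r\le e_r$ for all $r\ge1$. Any other solution of these inequalities dominates it coordinatewise, by induction and nonnegativity of the gate coefficients. Hence
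$$\exists z:\ \Phi(x,z)\le e\quad\Longleftrightarrow\quad z_h(x,e)\le e_0,\tag{1}$$
and in that case $z(x,e)$ is a solution.

Let the integer $A\ge2$ bound the sum of the absolute values of the coefficients of each $f_r$, including its constant term. Induction gives $|z_g(x,e)-z_g(x,0)|\le(A^g-1)\|e\|_\infty$. Thus
$$|z_h(x,e)-e_0-G(x)|\le A^h\|e\|_\infty.\tag{2}$$
If $\|x\|_\infty\le B$ and $\|e\|_\infty\le1$, another induction gives $|f_r(x,z(x,e))-e_r|\le(2A)^gB$ for $r\in I_g$. All coordinates of $x$, of $z(x,e)$, and of the slack $e-\Phi(x,z(x,e))$ then have absolute value at most $H=2(2A)^hB$.

Consider the simplex of points $(x,z,u)\in\mathbf R^{d+h}$ such that all $x_i,z_g\ge-H$, all $u_r\ge0$, and the sum of all coordinates is at most $(d+h)H$. It has $d+h+1\le d+L+1$ vertices. Put $\Lambda=A^hB^2$, and let $P$ be its image under the surjective affine map
$$(x,z,u)\mapsto\bigl(x,\ \Lambda(\Phi(x,z)+u)\bigr).$$
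If $(x,y)\in P$, then $\Phi(x,z)\le y/\Lambda$ has a solution. By the choice of $H$, the converse holds when $\|(x,y)\|_\infty\le B$. Now (a) follows from (1). For (b), note also that the right side of (2) is at most $1/B$ when $e=y/\Lambda$. ∎

Next we read a Boolean input from a real one. Let $N\ge2$ be a power of two, and let $x=(x_{j,i})$ be a real $k\times N$ array. Its *address* $a(x)\in[N]^k$ lists the position of the maximum in each row, with ties going to the first position. We regard addresses as strings of $k\log N$ bits.

Let $T(x)$ be the sum of the row maxima. Let $\Delta(x)\ge0$ be the minimum, over the rows, of the difference between the two largest entries. Then
$$\sum_jx_{j,a_j}\le T(x)-\Delta(x)\quad\text{for every }a\ne a(x).\tag{3}$$
Both $T$ and
$$W=T-\frac\Delta2=\max_{j,\ i\ne i'}\Bigl(\frac{x_{j,i}+x_{j,i'}}2+\sum_{j'\ne j}\max_l x_{j',l}\Bigr)$$
have convex circuits of size $O(kN^2)$.

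Say that a gate $V$ *tests* a predicate on $[N]^k$ *with gap* $\gamma$ if, for every $x$, we have $V(x)=T(x)$ when $a(x)$ satisfies the predicate, and $V(x)\le T(x)-\gamma\Delta(x)$ otherwise. In particular, $V\le T$ everywhere. When the predicate fails, the value of $V$ may reveal how it was computed. The next lemma erases that information.

**Lemma 2.** *Let $C:[N]^k\to\{0,1\}$, and suppose that a gate $V$ tests "$C(a)=0$" with gap $\gamma\in(0,1/2]$. With additional size $O(kN^2)$, a convex circuit computes exactly*
$$T(x)-\gamma\,\Delta(x)\,C(a(x)).$$

*Proof.* Take the maximum of $V$ and $(1-2\gamma)T+2\gamma W=T-\gamma\Delta$. ∎

**Lemma 3.** *Let $C:\{-1,1\}^n\to\{0,1\}$ have a Boolean circuit of size at most $s$, where $s\ge2$, and put $\gamma=2^{-s}$. Then*
$$G_C(u)=\|u\|_1-2\gamma\,C(\operatorname{sign}u)\min_j|u_j|-n+\gamma$$
*has a convex circuit of description length polynomial in $s$. Here $\operatorname{sign}0=1$.*

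*Proof.* Take $k=n$ and $N=2$, and let row $j$ be $(u_j,-u_j)$. Then $T=\|u\|_1$, $\Delta=2\min_j|u_j|$, and the address encodes $\operatorname{sign}u$.

The literal "$a_j=i$" is tested with gap 1 by $x_{j,i}$ plus the sum of the other row maxima. If two gates test two predicates with a common gap, their maximum tests the disjunction with that gap. Their average tests the conjunction with half that gap. By De Morgan's laws we can therefore test, in order, every node of $C$ and its negation with gap $2^{-s}$. Apply Lemma 2. ∎

We can now prove the first main result.

**Theorem 4.** *For every $0<\alpha\le1$, the problem $B^\alpha_{\rm CHULL}$ is prediction complete for $\mathscr B_P$ with membership queries. That is, if it is predictable with membership queries, then so is every problem in $\mathscr B_P$.*

*Proof.* Fix a problem in $\mathscr B_P$ and its two length bounds. Encode its instances as sign vectors of a common length $n$. The target is computed by a Boolean circuit $C$ that rejects invalid encodings and has size at most a known polynomial bound $s\ge2$. A query to $C$ costs at most one query to the target. It thus suffices to predict $C$.

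For $\sigma\in\{-1,1\}^n$ we have $G_C(\sigma)=\gamma(1-2C(\sigma))$, so $G_C(\sigma)\le0$ exactly when $C(\sigma)=1$. Also, $G_C(u)\le0$ implies $\|u\|_1\le2n$. Lemma 1(a) with $B=2n$ therefore gives a full-dimensional polytope $P\subseteq\mathbf R^n\times\mathbf R^m$, listed by at most $n+2m$ points, such that
$$(u,0)\in P\iff G_C(u)\le0\qquad\text{for all }u\in\mathbf R^n.\tag{4}$$
By padding the convex circuit, we may assume that $m\ge2$ depends only on $n$ and $s$.

Put $m'=m^{\lceil1/\alpha\rceil}$, and identify $\mathbf R^m$ with the first $m$ coordinates of $\mathbf R^{m'}$. For an integer $t$ to be chosen, draw $\theta,\theta'$ independently and uniformly from $[2^t]$. Using the standard unit vectors $\mathbf e_i$, define a basis of $\mathbf R^{m'}$ by
$$v^{(1)}=\mathbf e_1+\theta'\mathbf e_2,\qquad v^{(i)}=v^{(1)}+\tfrac12\mathbf e_i\quad(2\le i\le m').$$
Let
$$Q=\operatorname{conv}\Bigl(\{(u,y,\theta y):(u,y)\in P\}\cup\{(0,0,v^{(i)}):i\in[m']\}\Bigr).$$
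This polytope is full-dimensional in dimension $d=n+m+m'$. It is listed by at most $d+m\le d+d^\alpha$ points, of total length polynomial in $s$ and $t$.

Suppose that $(u,y,y')\in Q$. Then $v=y'-\theta y$ equals $\sum_i\lambda_iv^{(i)}$, where $\lambda_i\ge0$ are the weights on the added points. We have $v_1=\sum_i\lambda_i$ and $v_2=\theta'v_1+\lambda_2/2$. Hence one of the following holds:

1. $v=0$ and $(u,y)\in P$;
2. $v_1>0$ and $\theta'=\lfloor v_2/v_1\rfloor$.

In particular, $(u,0,0)\in Q$ if and only if $(u,0)\in P$. Now fix a point with $(y,y')\ne(0,0)$. The first case holds for at most one $\theta$. For each $\theta$, the second holds for at most one $\theta'$. So this point belongs to $Q$ with probability at most $2^{1-t}$.

Run the assumed algorithm for $B^\alpha_{\rm CHULL}$ with error parameter $\varepsilon/2$, stopping it at its time bound $q$. Present each instance $\sigma$, including the test instance, as $(\sigma,0,0)$. Answer a query $(u,0,0)$ by (4), which needs only the value $C(\operatorname{sign}u)$. Answer every other query negatively.

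This simulation never uses $\theta$ or $\theta'$, so its queries are independent of them. Except with probability $q2^{1-t}$, all its answers agree with $Q$, and it coincides with a genuine run on $Q$. Its error is therefore at most $\varepsilon/2+q2^{1-t}$. Since $q$ is polynomial in $s$, $t$ and $1/\varepsilon$, a polynomially large $t$ makes this at most $\varepsilon$. ∎

**Corollary 5.** *If one-way functions exist, then $B^\alpha_{\rm CHULL}$ is not predictable with membership queries, even with error $1/2-1/\mathrm{poly}$.*

*Proof.* Apply the simulation to $C=F_K$ under the uniform distribution, with $t=\kappa$. It changes the success probability negligibly. A successful predictor would thus guess $F_K$ at a random point with inverse polynomial advantage, after seeing polynomially many values. For a random function the advantage is negligible. ∎

## 4. Convex Polytopes Are Hard under the Gaussian Distribution

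In Lemma 3, the Boolean circuit affects the sublevel set only on a region of exponentially small measure. We first replace the gap $2^{-s}$ by a constant. We then combine many copies, using sums and maxima, until the label is almost a fair coin to an observer who does not know the circuit outputs.

**Lemma 6.** *There is an absolute constant $c_0$ with the following property. If $C:[N]^k\to\{0,1\}$ has a Boolean circuit of size $s\ge2$, then*
$$T(x)-\tfrac14\Delta(x)C(a(x))$$
*has a convex circuit of size at most $N^2s^{c_0\log s}$, with coefficients of $O(\log s)$ bits.*

*Proof.* Put $m=\lceil\log s\rceil$, and choose a prime $p\in[4ms,8ms]$. Let $g_1(a),\dots,g_s(a)$ be the node values in topological order, with the $n=k\log N$ inputs first and the output last. Choose distinct points $\omega_1,\dots,\omega_s\in\{0,1\}^m$. Let $\chi_j$ be the multilinear polynomial over $\mathbf F_p$ that is 1 at $\omega_j$ and 0 elsewhere on $\{0,1\}^m$. Define
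$$\Gamma_i(a,\zeta)=\sum_{j\le i}g_j(a)\chi_j(\zeta),\qquad \zeta\in\mathbf F_p^m.$$
This has degree at most $m$ in $\zeta$. For $n\le i\le s$, $\zeta\in\mathbf F_p^m$ and $v\in\mathbf F_p$, we construct a gate $V_{i,\zeta,v}$ that tests "$\Gamma_i(a,\zeta)=v$" with gap
$$\gamma_i=\tfrac12(1-2m/p)^{i-n}.$$

For the base case, fix $\zeta$. Each input bit depends on a single $a_j$, so $\Gamma_n(a,\zeta)=\sum_{j\le k}\lambda_j(a_j)$ for some maps $\lambda_j:[N]\to\mathbf F_p$. Let $D_{j,v}$ be the maximum of $x_{1,a_1}+\dots+x_{j,a_j}$ subject to $\lambda_1(a_1)+\dots+\lambda_j(a_j)=v$. These values are computed in size at most $kpN$ by
$$D_{0,0}=0,\qquad D_{j,v}=\max_{l\in[N]}\bigl(D_{j-1,v-\lambda_j(l)}+x_{j,l}\bigr).$$
Here and below, maxima over empty sets are omitted, together with the terms that use them. By (3), the gate $V_{n,\zeta,v}=\max(W,D_{k,v})$ is a test with gap $1/2$.

For the induction step, let node $i$ apply the operation $\operatorname{op}$ to nodes $j,j'<i$, taking $j=j'$ for a NOT gate. Fix $\zeta$. Choose a curve $\psi:\mathbf F_p\to\mathbf F_p^m$ of degree at most two with
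$$\psi(0)=\zeta,\qquad \psi(1)=\omega_j,\qquad \psi(2)=\omega_{j'}.$$
The polynomial $q_a(t)=\Gamma_{i-1}(a,\psi(t))$ has degree at most $2m$, and
$$\Gamma_i(a,\zeta)=q_a(0)+\chi_i(\zeta)\operatorname{op}(q_a(1),q_a(2)).$$
Let $\mathcal Q_v$ consist of the polynomials $q$ of degree at most $2m$ such that $q(1),q(2)\in\{0,1\}$ and $q(0)+\chi_i(\zeta)\operatorname{op}(q(1),q(2))=v$. Put
$$V_{i,\zeta,v}=\max\Bigl(W,\ \max_{q\in\mathcal Q_v}\frac1p\sum_{t\in\mathbf F_p}V_{i-1,\psi(t),q(t)}\Bigr).$$

Every term is at most $T$. Let $a=a(x)$. If $\Gamma_i(a,\zeta)=v$, then $q_a\in\mathcal Q_v$, and its average equals $T$. Otherwise every $q\in\mathcal Q_v$ is distinct from $q_a$, and so differs from it at $p-2m$ or more points. Its average is then at most
$$T-(1-2m/p)\gamma_{i-1}\Delta=T-\gamma_i\Delta.$$
The same bound holds for $W$, so the gate has the required gap.

We have $\gamma_s\ge\frac12(1-2ms/p)\ge\frac14$, and $V_{s,\omega_s,0}$ tests "$C(a)=0$". Apply Lemma 2 with $\gamma=1/4$. The total size is $O(kN^2+kNp^{m+1}+sp^{3m+2})$, which is at most $N^2s^{O(\log s)}$ because $k\le s$. All coefficients are fractions in $[0,1]$ with denominator at most $p$. ∎

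For the amplification, we temporarily replace the circuit outputs by random bits. A *noisy variable* is a function $X(x,b)$ of a standard Gaussian vector $x$ and an independent uniform bit string $b$. Write $X'=X(x,b')$, where the bits $b'$ are fresh, and set
$$\rho(X)=\operatorname{Corr}(X,X')=\frac{\operatorname{Var}\mathbf E[X\mid x]}{\operatorname{Var}X}\in[0,1].$$
This is the fraction of the variance visible from $x$. Independent copies of a noisy variable use disjoint coordinates and disjoint bits.

Our variables depend on a parameter $d\to\infty$. Call $X$ *regular* if there is a constant $c>0$ such that $\operatorname{Var}X\ge c$ and $\mathbf Ee^{c|X|}\le1/c$ for all large $d$. Put $w=\lceil\log^4d\rceil$. Let $Z$ be standard normal, and let $\Psi(u)=\Pr[Z>u]$.

**Lemma 7.** *Fix $k\ge1$ and $\beta>0$, and let $N\le d$ be a power of two tending to infinity. There are positive rational constants $t,\delta$, and rationals $u>0$, $\sigma>0$, $\mu$ with $O(\log d)$ bits, such that the following holds. For a Gaussian $k\times N$ array $x$ and one bit $b$, put*
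$$X=u\bigl(T(x)-\tfrac14\Delta(x)b-ku\bigr)_+.$$
*For independent copies $X_1,\dots,X_w$ and one further Gaussian coordinate $\xi$, put*
$$Y=\Bigl(\frac{X_1+\dots+X_w-\mu}{\sigma}-t\Bigr)_++\delta\xi.$$
*Then $Y$ is regular, and $\rho(Y)\le\beta$ for all large $d$.*

*Proof.* Choose a multiple $u$ of $1/N$ with $1/(2N)\le\Psi(u)\le1/N$. This is possible because the normal density is less than $1/2$. Note that $u\to\infty$ and $u=O(\sqrt{\log N})$.

We first show that $X$ is regular and that $\rho(X)$ is bounded away from 1. Put $E_j=u(\max_ix_{j,i}-u)_+$. The inequality $\Psi(u+h)\le e^{-uh}\Psi(u)$, valid for $h\ge0$, gives $\Pr[E_j>r]\le e^{-r}$ for $r\ge0$. The $E_j$ are independent and $0\le X\le\sum_jE_j$. Therefore
$$\mathbf Ee^{X/2}\le2^k.\tag{5}$$

A given row has one entry above $u+1/u$ and all others at most $u$ with probability
$$N\,\Psi(u+1/u)\,(1-\Psi(u))^{N-1}.$$
Since $\Psi(u+1/u)/\Psi(u)\to1/e$, this is at least $1/(2e^2)-o(1)$, and hence at least $1/20$ for large $d$. If it happens in all rows, then $X(x,0)\ge1$ and $u\Delta\ge1$, so $X(x,0)-X(x,1)\ge1/4$. Consequently
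$$(1-\rho(X))\operatorname{Var}X=\tfrac12\mathbf E(X-X')^2\ge20^{-k}/64.$$
Together with (5), this shows that $X$ is regular and that $\rho(X)\le\rho_0$ for some constant $\rho_0=\rho_0(k)<1$.

Take $\mu=\lfloor w\mathbf EX\rfloor$ and $\sigma=\lceil\sqrt{w\operatorname{Var}X}\rceil$. Put $S=(\sum_iX_i-\mu)/\sigma$ and $U=(S-t)_+$. By (5), $\mathbf Ee^{\lambda(X-\mathbf EX)}\le e^{O(\lambda^2)}$ for $|\lambda|\le1/4$. Taking $\lambda=\pm1/\sigma$ shows that $\mathbf Ee^{|S|}$ is bounded.

Consider any subsequence on which $\rho(X)$ converges. By Lyapunov's central limit theorem, $(S,S')$ converges in distribution to a jointly normal pair $(Z,Z')$ with standard marginals and correlation at most $\rho_0$. The exponential moment bound gives convergence of the first and second moments of $(U,U')$. Moreover,
$$(Z-t)_+(Z'-t)_+\le\Bigl(\frac{Z+Z'}2-t\Bigr)_+^2.$$
It follows, for each fixed $t>0$, that
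$$\operatorname{Var}U\to v_t:=\operatorname{Var}(Z-t)_+,\qquad
\limsup_d\operatorname{Cov}(U,U')\le c_t:=\mathbf E\Bigl(\sqrt{\tfrac{1+\rho_0}2}\,Z-t\Bigr)_+^2.$$

As $t\to\infty$, we have $\ln v_t\sim-t^2/2$ and $\ln c_t\sim-t^2/(1+\rho_0)$. We can therefore fix an integer $t$ with $c_t<\beta v_t/2$, and then a rational $\delta>0$ with $\delta^2<\beta v_t/2$. The variable $Y=U+\delta\xi$ is regular, and for large $d$,
$$\rho(Y)=\frac{\operatorname{Cov}(U,U')+\delta^2}{\operatorname{Var}U+\delta^2}\le\beta.\qquad∎$$

The next step uses Cramér's moderate deviation theorem, in the following form (see [CFS13, Section 1]). Let $\xi_1,\dots,\xi_w$ be independent and identically distributed, with mean 0, variance 1, and $\mathbf Ee^{c|\xi_1|}\le1/c$. Then
$$\Pr\Bigl[\sum_i\xi_i>\lambda\sqrt w\Bigr]=\Psi(\lambda)\Bigl(1+O\Bigl(\frac{1+\lambda^3}{\sqrt w}\Bigr)\Bigr)\qquad(0\le\lambda\le w^{1/6}),\tag{6}$$
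where the implied constant depends only on $c$. For our choice of $w$, the relative error is $o(1)$ uniformly for $0\le\lambda\le3\sqrt{\ln d}$.

**Lemma 8.** *Let $Y$ be as in Lemma 7 with $\beta<1/2$, and let $d^{\Omega(1)}\le M\le d$. Let $R$ be the sum of $w$ independent copies of $Y$, and let $R_1,\dots,R_M$ be independent copies of $R$. There is a rational $\tau$ with $O(\log d)$ bits such that*
$$G(x,b)=\max_{j\le M}R_j-\tau\qquad\text{and}\qquad q(x)=\Pr_b[G(x,b)\le0]$$
*satisfy $\mathbf E|q(x)-1/2|\le M^{-1/2+\beta+o(1)}$.*

*Proof.* The terms $\delta\xi$ contribute to $R$ an independent normal summand of variance $\delta^2w$. Thus $R$ has density at most 1 for large $d$. Choose a multiple $\tau$ of $d^{-2}$ such that $\bar p=\Pr[R>\tau]$ is within $d^{-2}$ of $1-2^{-1/M}$. Then $\bar p=\Theta(1/M)$, and
$$|\mathbf Eq-1/2|=|(1-\bar p)^M-1/2|\le1/d.\tag{7}$$

Put $\lambda=(\tau-\mathbf ER)/\sqrt{\operatorname{Var}R}$. Applying (6) at $0$ and at $2\sqrt{\ln d}$ shows that $\lambda$ lies between these values. Applying it at $\lambda$ gives $\lambda^2=(2+o(1))\ln M$. In particular, $\tau$ has $O(\log d)$ bits.

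Let $p(x)=\Pr_b[R>\tau]$. The variable $Y+Y'$ has variance $2(1+\rho(Y))\operatorname{Var}Y$ and, by Cauchy–Schwarz, a bounded exponential moment. So (6) also applies to $R+R'$, and
$$\begin{aligned}
\mathbf Ep^2&=\Pr[R>\tau,\ R'>\tau]\le\Pr[R+R'>2\tau]\\
&=(1+o(1))\,\Psi\Bigl(\lambda\sqrt{2/(1+\rho(Y))}\Bigr)\\
&\le M^{-2/(1+\beta)+o(1)}\le M^{-2+2\beta+o(1)}.
\end{aligned}$$

Finally, $q=\prod_{j\le M}(1-p_j)$, where the $p_j$ are independent copies of $p$. Since $(1-\bar p)^2\ge1/2$,
$$\mathbf Eq^2=\bigl((1-\bar p)^2+\operatorname{Var}p\bigr)^M\le(\mathbf Eq)^2(1+2\mathbf Ep^2)^M.$$
As $M\mathbf Ep^2\to0$, this gives $\operatorname{Var}q=O(M\mathbf Ep^2)\le M^{-1+2\beta+o(1)}$. The lemma follows from (7) and Cauchy–Schwarz. ∎

Replacing the random bits by pseudorandom ones gives the second main result.

**Theorem 9.** *Assume that quasi-polynomially secure one-way functions exist. Fix $0<\alpha\le1$ and $\eta>0$. For every Gaussian predictor and all sufficiently large $d$, there is a full-dimensional polytope in $\mathbf R^d$ with at most $d+d^\alpha$ vertices on which the predictor has advantage less than*
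$$d^{-\alpha/2+\eta}.$$
*The vertex list has length at most $d^{c_1}$ for an absolute constant $c_1$, and this is the bound given to the predictor.*

*Proof.* Choose $c_1$ so that $d^{c_1}$ bounds the output length in Lemma 1 whenever the output dimension is $d$, the coefficients have at most $d$ bits, and $B=2^d$. Suppose that the predictor runs in time $d^r$ when given this bound. Set
$$\beta=\frac{\min(\alpha,\eta)}{10},\qquad k=\Bigl\lceil\frac{r+3}\beta\Bigr\rceil,\qquad M=\lfloor d^{\alpha-4\beta}\rfloor,\qquad\kappa=\lfloor2^{c\sqrt{\log d}}\rfloor,$$
where $c>0$ is a constant chosen below. Let $N$ be the power of two in $(d^\beta/2,d^\beta]$. Then $N^k\ge d^{r+2}$ for large $d$.

The function $G(x,b)$ of Lemma 8 involves $Mw^2\le d$ arrays $x^{(i)}$, each with one bit $b_i$. A pair $(i,a)$ with $a\in[N]^k$ takes $O(\log d)$ bits, so we can encode these pairs injectively in $\{0,1\}^\kappa$. For any $F:\{0,1\}^\kappa\to\{0,1\}$, define
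$$G_F(x)=G(x,b),\qquad\text{where } b_i=F\bigl(i,a(x^{(i)})\bigr).$$
These bits do not depend on the coordinates $\xi$. For every fixed $F$, each $R_j$ therefore still has density at most 1, and
$$\Pr[|G_F(x)|\le2^{-d}]\le2M2^{-d}.\tag{8}$$

*The polytopes.* Each map $a\mapsto F_K(i,a)$ has a Boolean circuit of size $s=\kappa^{O(1)}$. Choose $c$ small enough that $s^{c_0\log s}\le d^\beta$. By Lemma 6, each expression $T(x^{(i)})-\Delta(x^{(i)})b_i/4$ then has a convex circuit of size at most $d^{3\beta}$. The operations in Lemmas 7 and 8 are maxima of affine functions with nonnegative coefficients on earlier gates. Hence $G_{F_K}$ has a convex circuit of size
$$L=O(Mw^2d^{3\beta})=o(d^\alpha).$$

Its coefficients have $O(\log d)$ bits, and it reads $Mw^2kN+Mw=o(d)$ inputs. Append unused inputs until there are $d-L-1$ in all. Lemma 1 with $B=2^d$ gives a full-dimensional polytope $P_K\subseteq\mathbf R^d$ with at most $d+L+1\le d+d^\alpha$ vertices and length at most $d^{c_1}$. By Lemma 1(b) and (8), a Gaussian point $(x,y)$ satisfies
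$$(x,y)\in P_K\iff G_{F_K}(x)\le0\tag{9}$$
except with probability $2^{-\Omega(d)}$.

*The distinguisher.* Given an oracle $F$, draw $d^r$ Gaussian training points and one test point. Label each according to whether $G_F\le0$. Run the predictor, and accept if its guess is correct.

This experiment can be carried out, up to probability $2^{-\Omega(d)}$, by a randomized oracle circuit of size $d^{O(1)}$. The constants from Lemmas 7 and 8 are built into the circuit. Polynomially many digits of the Gaussian coordinates can be sampled in polynomial time with exponentially small statistical error. They supply all digits read by the predictor and, except with exponentially small probability, determine all addresses. For fixed bits, $G$ has Lipschitz constant $d^{O(1)}$. By (8), these digits therefore also determine the labels, again with exponentially small failure probability.

Since $d^{O(1)}=\kappa^{O(\log\kappa)}$, quasi-polynomial security applies. For large $d$, the acceptance probabilities for $F_K$ with random $K$ and for a uniformly random $F$ differ by at most $1/d$.

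*A random oracle.* By symmetry, the address of a Gaussian array is uniform on $[N]^k$. The probability that, for some $i$, the test point and a training point have the same address in array $i$ is thus at most
$$d^r\,Mw^2\,N^{-k}\le1/d.$$
Condition on points for which no such collision occurs. When $F$ is uniformly random, the bits of the test point are then uniform and independent of all training labels. Any guess is correct with probability at most $1/2+|q(x)-1/2|$, where $x$ comes from the test point.

Combining this with (9) and Lemma 8, the advantage on $P_K$, averaged over $K$, is at most
$$M^{-1/2+\beta+o(1)}+\frac2d+2^{-\Omega(d)}\le d^{-\alpha/2+3\beta+o(1)}<d^{-\alpha/2+\eta}.$$
Some key $K$ therefore gives the required polytope. ∎

For $\alpha=1$ this is the bound announced in the introduction. By [DS21], its exponent $-1/2$ cannot be replaced by any smaller constant.

## 5. A Positive Result

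The positive examples in Theorem 4 lie on a proper face of the target, and the predictor in Theorem 9 asks no queries. Neither feature is accidental. The next result is an application of the ellipsoid method; Goldberg and Kwek [GK00] study the related problem of exact learning from an interior point.

We use the following fact from [GLS88, Chapter 6]. Suppose we are given a membership oracle for a full-dimensional rational polytope, a bound on the encoding length of its vertices, and a rational interior point. Then a vertex maximizing any given rational linear function can be found in polynomial time.

**Theorem 10.** *Full-dimensional vertex-listed polytopes are predictable with membership queries if a rational interior point is supplied as part of the input. Under the standard Gaussian distribution, no such point need be supplied.*

*Proof.* Let $\ell$ bound the length of the target $P$. Draw a sample, and maintain a set $V$ of vertices of $P$, starting with any one vertex. While some positive example lies outside $\operatorname{conv}V$, use linear programming to find a linear function that is larger at that example than anywhere on $V$. Add to $V$ a vertex of $P$ maximizing this function. That vertex is new, so there are at most $\ell$ rounds.

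The final hull is contained in $P$ and is consistent with the sample. It is one of at most $2^\ell$ hulls of subsets of the vertices of $P$. The Occam bound [BEHW87] shows that $O((\ell+\log(1/\varepsilon))/\varepsilon)$ examples suffice for prediction error $\varepsilon/2$.

In the Gaussian case, round each point to a rational point within distance $\delta$, and relabel the rounded training points by queries. Every convex body has Gaussian surface area at most $4d^{1/4}$ [Bal93]. Applying this to the inner and outer parallel bodies of $P$ shows that the points within distance $\delta$ of its boundary have measure $O(\delta d^{1/4})$.

For a suitable inverse polynomial $\delta$, the sample and the test point avoid this region with probability at least $1-\varepsilon/2$. Rounding then preserves labels, and any rounded positive example is an interior point. If there is no positive example, use the empty hull, which is consistent with the sample. ∎

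## 6. Conclusion

Vertex-listed polytopes stay prediction complete when membership queries are allowed. Under the Gaussian distribution, assuming quasi-polynomially secure one-way functions, the best polynomial time advantage for $2d$ vertices has exponent exactly $-1/2$. With both queries and Gaussian examples, the class is predictable.

Two questions remain. First, does Theorem 9 follow from one-way functions secure only against polynomial size circuits? It would suffice to replace $s^{O(\log s)}$ by a polynomial in Lemma 6. Second, can the factor $d^\eta$ between Theorem 9 and the algorithm of [DS21] be reduced to a power of $\log d$?

## References

[AK95] Angluin, D., and Kharitonov, M. (1995), When won't membership queries help?, *J. Comput. System Sci.* **50**, 336–355.

[AXK17] Amos, B., Xu, L., and Kolter, J. Z. (2017), Input convex neural networks, *in* Proc. ICML.

[Bal93] Ball, K. (1993), The reverse isoperimetric problem for Gaussian measure, *Discrete Comput. Geom.* **10**, 411–420.

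[BEHW87] Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1987), Occam's razor, *Inform. Process. Lett.* **24**, 377–380.

[CFS13] Chen, L. H. Y., Fang, X., and Shao, Q.-M. (2013), From Stein identities to moderate deviations, *Ann. Probab.* **41**, 262–293.

[DLM+09] Dachman-Soled, D., Lee, H. K., Malkin, T., Servedio, R. A., Wan, A., and Wee, H. (2009), Optimal cryptographic hardness of learning monotone functions, *Theory Comput.* **5**, 257–282.

[DS21] De, A., and Servedio, R. A. (2021), Weak learning convex sets under normal distributions, *in* Proc. COLT, PMLR **134**, 1399–1428.

[DV21] Daniely, A., and Vardi, G. (2021), From local pseudorandom generators to hardness of learning, *in* Proc. COLT.

[FL93] Fortnow, L., and Lund, C. (1993), Interactive proof systems and alternating time-space complexity, *Theoret. Comput. Sci.* **113**, 55–73.

[GGM86] Goldreich, O., Goldwasser, S., and Micali, S. (1986), How to construct random functions, *J. ACM* **33**, 792–807.

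[GK00] Goldberg, P., and Kwek, S. (2000), The precision of query points as a resource for learning convex polytopes with membership queries, *in* Proc. COLT.

[GKR15] Goldwasser, S., Kalai, Y. T., and Rothblum, G. N. (2015), Delegating computation: Interactive proofs for muggles, *J. ACM* **62**(4).

[GLS88] Grötschel, M., Lovász, L., and Schrijver, A. (1988), "Geometric Algorithms and Combinatorial Optimization," Springer.

[GR09] Goyal, N., and Rademacher, L. (2009), Learning convex bodies is hard, *in* Proc. COLT.

[HILL99] Håstad, J., Impagliazzo, R., Levin, L. A., and Luby, M. (1999), A pseudorandom generator from any one-way function, *SIAM J. Comput.* **28**, 1364–1396.

[HL24] Hertrich, C., and Loho, G. (2024), Neural networks and (virtual) extended formulations, preprint.

[Hru20] Hrubeš, P. (2020), On ε-sensitive monotone computations, *Comput. Complexity* **29**.

[KK26] Kalmanovich, D., and Kontorovich, A. (2026), The VC-dimension of vertex-bounded polytopes, arXiv:2612.18511.

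[KOS08] Klivans, A. R., O'Donnell, R., and Servedio, R. A. (2008), Learning geometric concepts via Gaussian surface area, *in* Proc. FOCS.

[KP98] Kwek, S., and Pitt, L. (1998), PAC learning intersections of halfspaces with membership queries, *Algorithmica* **22**, 53–75.

[KS09] Klivans, A. R., and Sherstov, A. A. (2009), Cryptographic hardness for learning intersections of halfspaces, *J. Comput. System Sci.* **75**, 2–12.

[Kup20] Kupavskii, A. (2020), The VC-dimension of k-vertex d-polytopes, *Combinatorica* **40**, 869–874.

[LFKN92] Lund, C., Fortnow, L., Karloff, H., and Nisan, N. (1992), Algebraic methods for interactive proof systems, *J. ACM* **39**, 859–868.

[LW94] Long, P. M., and Warmuth, M. K. (1994), Composite geometric concepts and polynomial predictability, *Inform. and Comput.* **113**, 230–252.

[OD04] O'Donnell, R. (2004), Hardness amplification within NP, *J. Comput. System Sci.* **69**, 68–94.

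[PW90] Pitt, L., and Warmuth, M. K. (1990), Prediction preserving reducibility, *J. Comput. System Sci.* **41**, 430–467.

[Tie24] Tiegel, S. (2024), Improved hardness results for learning intersections of halfspaces, *in* Proc. COLT.
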